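# Explainable Minimizers and Limits of Adversarial Training for Linear Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial training is known to be a convergent regularization method for linear spectral architectures. We study what is gained when the architecture is not restricted at all, for compact linear operators, the squared error and arbitrary data distributions with finite second moment. If the adversary's budget is measured in mean square, the minimum over all measurable reconstructions is attained by an explicit spectral filter plus a nonexpansive map that fills in the small singular components from finitely many large ones. We then prove a converse result, both for this adversary and for the usual norm-bounded one. Suppose that the operator smooths by exactly $t<1$ derivatives and that the images appear at a uniformly random position. Then every error rate $\delta^\kappa$ with $\kappa<1-t$ that any method attains is also attained by low-pass inversion with a suitable cutoff rule. This fails for every $\kappa\in(1-t,1)$. In planar tomography with full data and randomly positioned piecewise constant images, under a moment condition on their variation, no method improves the adversarial loss of filtered backprojection by more than a factor of order $\sqrt{\log(1/\delta)}$.

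## 1 Introduction

Learned reconstructions for inverse problems can be sensitive to small, carefully chosen perturbations of the data (cf. [3]). In experiments, well-trained networks and classical methods turn out to be about equally sensitive (cf. [4, 5]). Theoretical insight has mostly come from architectures that are simple enough to be analyzed. Burger, Kabri, Kutyniok, Lee and Weigand [1], building on [2], consider reconstructions that are linear and diagonal in the singular system of the forward operator. They prove that adversarial training of such filters is a convergent regularization, and they find no closed form for its minimizers under a norm-bounded adversary. This leaves open how much is lost by insisting on an explainable architecture.

Existing results do not answer this question. The optimality analyses in [6, 7] concern linear reconstructions. In Wasserstein robust estimation, affine estimators are known to be optimal for Gaussian and elliptical nominal distributions (cf. [8]). For nonlinear maps, duality formulas and upper bounds in terms of the Lipschitz constant are derived in [9]. Null-space networks and the data-driven continued singular value decomposition come with convergence and worst-case error estimates (cf. [10, 11, 12]). These works do not compare the architectures with the best possible reconstruction.

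Our first result, Theorem 3, identifies an optimal architecture for every compact linear operator and every data distribution with finite second moment. The loss is the squared error, and the adversary's budget is measured in mean square. The architecture consists of a one-parameter spectral filter and a learned nonexpansive completion of the small singular components. It attains the minimum over all measurable maps exactly. At the cost of a factor two, it can be trained without an adversary and without noisy samples.

Our second result, Theorem 7, shows that for mildly ill-posed imaging problems the nonlinear part often cannot improve the convergence rate. Classical converse results derive smoothness of the solution from the rate of one given method (cf. [13, 14]). We derive it from the rate of an arbitrary method, assuming only that the position of the image is uniformly random. For an operator that smooths by $t<1$ derivatives, this works for all exponents below $1-t$, and the threshold cannot be raised. The result also covers the norm-bounded adversary of [1]. Theorem 11 applies the same idea to tomography of piecewise constant images, such as random ellipses.

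All results concern noise that may depend on the unknown. They do not limit the gain of learning under independent random noise, and the converse result does not cover incomplete data. We begin with the two training objectives.

## 2 Adversarial training without a fixed architecture

Let $A:X\to Y$ be a compact linear operator between real separable Hilbert spaces, with singular value expansion
$$Ax=\sum_n\sigma_n\langle x,u_n\rangle v_n,\qquad \sigma_1\ge\sigma_2\ge\dots>0 .$$
The sum may be finite, and $A$ may have a null space. The unknown is drawn from a distribution $P_x$ with $\mathbb E\|x\|^2<\infty$. A *reconstruction* is any Borel map $R:Y\to X$.

### 2.1 Pointwise and population adversaries

For $\delta>0$, the training objective of [1] is
$$\mathcal L^{\rm pt}_\delta(R)=\mathbb E_{x\sim P_x}\sup_{\|\varepsilon\|\le\delta}\|R(Ax+\varepsilon)-x\|^2 .$$
The supremum is universally measurable, so the expectation is defined. We call this adversary *pointwise*. The *population* adversary may distribute its budget over the data set:
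$$\mathcal L_\delta(R)=\sup\Big\{\mathbb E\|R(Ax+\varepsilon)-x\|^2\ \Big|\ x\sim P_x,\ \mathbb E\|\varepsilon\|^2\le\delta^2\Big\}.$$
Here the supremum runs over all joint laws of $(x,\varepsilon)$. This is the conditional perturbation model of [9] with noise-free nominal data. We denote the infima of the two losses over all reconstructions by $\mathcal E^{\rm pt}(\delta)$ and $\mathcal E(\delta)$.

### 2.2 Bias profiles

Error estimates for regularization methods usually consist of a bias term and a noise term. For an arbitrary map we use this splitting as a definition.

**Definition 1 (Bias profile).** For $\lambda\ge0$, the *bias profile* of $R$ is
$$\psi_\lambda(R;x)=\sup_{y\in Y}\big\{\|R(y)-x\|^2-\lambda\|y-Ax\|^2\big\}\in[0,\infty].$$

Thus $\psi_\lambda(R;x)$ is the smallest number for which
$$\|R(Ax+\varepsilon)-x\|^2\le\psi_\lambda(R;x)+\lambda\|\varepsilon\|^2\qquad\text{for all }\varepsilon\in Y. \tag{1}$$
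The following duality is standard (cf. [15, 9]). Since we assume no regularity of $R$, we include a proof in Appendix A.

**Lemma 1.** *For every reconstruction $R$ and every $\delta>0$,*
$$\mathcal L^{\rm pt}_\delta(R)\le\mathcal L_\delta(R)=\min_{\lambda\ge0}\big\{\lambda\delta^2+\mathbb E\,\psi_\lambda(R;x)\big\}.$$

## 3 Spectral architectures with learned completion

### 3.1 The architecture

For $\lambda\ge0$ the set $I_\lambda=\{n\mid\lambda\sigma_n^2>1\}$ is finite. We define three linear operators, none of which depends on the data distribution:
$$B_\lambda y=\sum_n\min\Big\{\frac1{\sigma_n},\lambda\sigma_n\Big\}\langle y,v_n\rangle u_n,$$
$$H_\lambda y=\Big(\sqrt{\lambda-\sigma_n^{-2}}\,\langle y,v_n\rangle\Big)_{n\in I_\lambda}\in\mathbb R^{I_\lambda},\qquad G_\lambda=(\mathrm{Id}-B_\lambda A)^{1/2}.$$
The operator $G_\lambda$ multiplies $u_n$ by $(1-\lambda\sigma_n^2)_+^{1/2}$ and is the identity on $\mathcal N(A)$. Its range $X_\lambda$ is the orthogonal complement of the $u_n$ with $\lambda\sigma_n^2\ge1$, and $G_\lambda$ maps $X_\lambda$ bijectively onto itself. Comparing coefficients gives
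$$\|G_\lambda x\|^2-\|H_\lambda Ax\|^2=\|x\|^2-\lambda\|Ax\|^2 . \tag{2}$$

**Definition 2 (Completed filter).** A *completion* is a nonexpansive, i.e. $1$-Lipschitz, map $T:\mathbb R^{I_\lambda}\to X_\lambda$. The corresponding *completed filter* is
$$R[\lambda,T](y)=B_\lambda y+G_\lambda T(H_\lambda y).$$

The components in $I_\lambda$ are inverted exactly. The learned part reads only these components and writes only to the others. It therefore has the structure of the continued singular value decomposition of Schwab, Antholzer and Haltmeier [11]. The differences are the weights, the Lipschitz bound, and the use of $B_\lambda$ in place of a truncation. The filter $B_\lambda$ is a classical modified spectral cutoff. It also has the form of the linear estimator conjectured in [7], with the random noise there set to zero.

We drop the index $\lambda$ from $B$, $G$ and $H$ whenever it is fixed.

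**Lemma 2.** *A completed filter $R=R[\lambda,T]$ is $\sqrt\lambda$-Lipschitz. For all $x\in X$ it satisfies*
$$R(Ax)-x=G\big(T(HAx)-Gx\big), \tag{3}$$
$$\psi_\lambda(R;x)\le\sup_{\alpha\in\mathbb R^{I_\lambda}}\big\{\|T(\alpha)-Gx\|^2-\|\alpha-HAx\|^2\big\}. \tag{4}$$

*Proof.* We first show that
$$\|B\varepsilon+Gq\|^2+\|H\varepsilon\|^2\le\lambda\|\varepsilon\|^2+\|q\|^2\qquad\text{for all }\varepsilon\in Y,\ q\in X. \tag{5}$$
Write $\varepsilon_n=\langle\varepsilon,v_n\rangle$ and $q_n=\langle q,u_n\rangle$. An index $n\in I_\lambda$ contributes $\sigma_n^{-2}\varepsilon_n^2+(\lambda-\sigma_n^{-2})\varepsilon_n^2=\lambda\varepsilon_n^2$ to the left-hand side. By the Cauchy–Schwarz inequality, any other index contributes
$$\Big(\sqrt\lambda\,\sigma_n\cdot\sqrt\lambda\,\varepsilon_n+\sqrt{1-\lambda\sigma_n^2}\;q_n\Big)^2\le\lambda\varepsilon_n^2+q_n^2 .$$
The null-space component of $q$ contributes equally to both sides. This proves (5).

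The Lipschitz bound follows from (5) with $\varepsilon=y-y'$ and $q=T(Hy)-T(Hy')$. Since $BA=\mathrm{Id}-G^2$, we have
$$R(y)-x=B(y-Ax)+G\big(T(Hy)-Gx\big).$$
Setting $y=Ax$ gives (3), and applying (5) gives (4). ∎

### 3.2 Optimality among all reconstructions

**Theorem 3.** *Let $A$ be compact and linear.*

*(a) For every map $R:Y\to X$ and every $\lambda\ge0$ there is a completion $T$ such that*
$$\psi_\lambda(R[\lambda,T];x)\le\psi_\lambda(R;x)\qquad\text{for all }x\in X.$$

*(b) No completed filter can be improved. If a map $R$ satisfies $\psi_\lambda(R;\cdot)\le\psi_\lambda(R[\lambda,T];\cdot)$ on $X$, then the two profiles are equal.*

*(c) For every $P_x$ with finite second moment and every $\delta>0$, the population loss $\mathcal L_\delta$ attains its minimum over all reconstructions at a completed filter $R[\lambda,T]$ with $\lambda\le\mathcal E(\delta)/\delta^2$.*

The completion comes from a version of Kirszbraun's theorem with slack. It is a reformulation of the minimality of Fitzpatrick functions, due to Martínez-Legaz and Svaiter [16]. Kramkov and Sîrbu [17] use this minimality for a finite-dimensional martingale transport problem, whose dual problem minimizes the mean of expressions like the right-hand side of (4). What we add is that every reconstruction produces admissible slack, and that (5) turns the resulting extension into a reconstruction on all of $Y$ without any loss. We prove the extension result directly, using the classical minimax argument for Kirszbraun's theorem (cf. [18]).

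For a finitely supported probability $p$ we write $\operatorname{Var}_p\beta=\mathbb E_p\|\beta-\mathbb E_p\beta\|^2$.

**Lemma 4.** *Let $E,F$ be Hilbert spaces. Call a set $S\subset E\times F\times[0,\infty)$ of triples $(\alpha,\beta,\gamma)$ admissible if*
$$\mathcal D(p):=\operatorname{Var}_p\beta-\operatorname{Var}_p\alpha-\mathbb E_p\gamma\le0$$
*for every finitely supported probability $p$ on $S$. For admissible $S$ there is a nonexpansive $T:E\to F$ with*
$$\|T(\alpha')-\beta\|^2\le\|\alpha'-\alpha\|^2+\gamma\qquad\text{for all }\alpha'\in E,\ (\alpha,\beta,\gamma)\in S. \tag{6}$$

*Proof.* By Zorn's lemma we may assume that $S$ is a maximal admissible set. In particular, $S$ is nonempty. Fix $\alpha'\in E$. We look for $\beta'\in F$ with
$$\|\beta'-\beta\|^2-\|\alpha'-\alpha\|^2-\gamma\le0\qquad\text{for all }(\alpha,\beta,\gamma)\in S. \tag{7}$$
Each condition describes a weakly compact ball, so it suffices to treat finitely many triples. Let $K$ be the convex hull of their second components. By the minimax theorem,
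$$\min_{\beta'\in K}\max_p\mathbb E_p\big[\|\beta'-\beta\|^2-\|\alpha'-\alpha\|^2-\gamma\big]=\max_p\big[\operatorname{Var}_p\beta-\mathbb E_p\|\alpha'-\alpha\|^2-\mathbb E_p\gamma\big].$$
The right-hand side is at most $\max_p\mathcal D(p)\le0$. Hence a solution $\beta'$ of (7) exists.

Now let $p$ be finitely supported on $S$, and let $p_s$ give weight $s\in[0,1]$ to $p$ and weight $1-s$ to $(\alpha',\beta',0)$. A variance is half the mean squared distance between two independent copies. Therefore
$$\mathcal D(p_s)=s^2\mathcal D(p)+s(1-s)\,\mathbb E_p\big[\|\beta'-\beta\|^2-\|\alpha'-\alpha\|^2-\gamma\big]\le0 .$$
By maximality, $(\alpha',\beta',0)\in S$. We set $T(\alpha')=\beta'$, so that (7) becomes (6). Applying (6) to the triples $(\alpha,T(\alpha),0)\in S$ shows that $T$ is nonexpansive. ∎

*Proof of Theorem 3.* (a) Write $\psi=\psi_\lambda(R;\cdot)$. Let $p$ be a finitely supported probability on $\{\psi<\infty\}$ with mean $\bar x$. Evaluating $R$ at the single point $A\bar x$ gives
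$$\operatorname{Var}_p x\le\mathbb E_p\|R(A\bar x)-x\|^2\le\mathbb E_p\psi(x)+\lambda\operatorname{Var}_p(Ax).$$
By (2), applied to $x-\bar x$, this means
$$\operatorname{Var}_p(Gx)-\operatorname{Var}_p(HAx)-\mathbb E_p\psi(x)\le0 .$$
So the triples $(HAx,Gx,\psi(x))$ with $\psi(x)<\infty$ form an admissible set. Lemma 4 with $E=\mathbb R^{I_\lambda}$ and $F=X_\lambda$ yields a completion $T$ with
$$\|T(\alpha)-Gx\|^2-\|\alpha-HAx\|^2\le\psi_\lambda(R;x)\qquad\text{for all }\alpha\text{ and }x. \tag{8}$$
The claim follows from (4).

(b) Let $\Gamma=\{x\mid Gx=T(HAx)\}$. The map $HA:\Gamma\to\mathbb R^{I_\lambda}$ is onto. Indeed, we can prescribe the components of $x$ in $I_\lambda$ and then solve for its component in $X_\lambda$. By (4), the profile of $R[\lambda,T]$ vanishes on $\Gamma$. Part (a) gives a completion $T'$ with
$$\psi_\lambda(R[\lambda,T'];\cdot)\le\psi_\lambda(R;\cdot)\le\psi_\lambda(R[\lambda,T];\cdot).$$
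Hence $R[\lambda,T'](Ax)=x$ on $\Gamma$. By (3) and the injectivity of $G$ on $X_\lambda$, we get $T'(HAx)=T(HAx)$ on $\Gamma$. Thus $T'=T$, and the three profiles coincide.

(c) The zero map shows that $\mathcal E(\delta)\le\mathbb E\|x\|^2$. By Lemma 1 and part (a), there is a minimizing sequence $R_k=R[\lambda_k,T_k]$ with $\lambda_k\delta^2\le\mathcal E(\delta)+1$. These maps are uniformly Lipschitz. Taking expectations in
$$\|R_k(0)\|\le\|R_k(Ax)-x\|+(1+\sqrt{\lambda_k}\|A\|)\|x\|$$
shows that $R_k(0)$ is bounded. A diagonal subsequence converges weakly at each point of a countable dense subset of $Y$. By the uniform Lipschitz bound it converges weakly everywhere, and the limit $R$ is Lipschitz.

For each joint law allowed to the adversary, weak lower semicontinuity of the norm and Fatou's lemma give
$$\mathbb E\|R(Ax+\varepsilon)-x\|^2\le\liminf_k\mathcal L_\delta(R_k)=\mathcal E(\delta).$$
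So $R$ is a minimizer. Applying Lemma 1 and part (a) to $R$ gives a minimizing completed filter with $\lambda\delta^2\le\mathcal E(\delta)$. ∎

**Remark 1.** Suppose that all $\sigma_n$ equal one, as for a subsampled Fourier transform. For $\lambda\le1$ a completed filter is affine. For $\lambda>1$ it equals $A^\dagger y$ plus a $\sqrt{\lambda-1}$-Lipschitz correction with values in $\mathcal N(A)$. Hence either an affine map or a null-space network in the sense of [10] minimizes $\mathcal L_\delta$ among all reconstructions.

## 4 Convergence rates of adversarial training

Theorem 3 reduces the population problem, up to a factor two, to a regression problem on clean samples. Let
$$J_\delta(\lambda,T)=\lambda\delta^2+\mathbb E\|T(H_\lambda Ax)-G_\lambda x\|^2 .$$

**Corollary 5.** *Every completed filter satisfies $\mathcal L_\delta(R[\lambda,T])\le2J_\delta(\lambda,T)$, and some pair $(\lambda,T)$ satisfies $J_\delta(\lambda,T)\le\mathcal E(\delta)$. In particular,*
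$$\inf J_\delta\le\mathcal E(\delta)\le2\inf J_\delta .$$

*Proof.* Lemma 2 and $\|G\|\le1$ give
$$\|R[\lambda,T](Ax+\varepsilon)-x\|\le\|T(HAx)-Gx\|+\sqrt\lambda\,\|\varepsilon\|, \tag{9}$$
which proves the first claim. For the second, take a minimizer $R$ of $\mathcal L_\delta$ and its parameter $\lambda$ from Lemma 1, and set $\alpha=HAx$ in (8). ∎

The upper bound is of the type given in [9, Theorem 4.2]. The matching lower bound holds against all reconstructions.

**Remark 2.** Let $A$ be injective and let $P_x$ be supported in a compact set $K$, for instance a finite training set. Projecting the values of $T$ onto the closed convex hull of $G_\lambda K$ keeps $T$ nonexpansive and does not increase $J_\delta$. By (9), the worst-case error at any $x\in X$ is then at most
$$\|G_\lambda x\|+\max_{z\in K}\|G_\lambda z\|+\sqrt\lambda\,\delta .$$
This tends to zero if $\lambda\to\infty$ and $\lambda\delta^2\to0$. With such a parameter choice the method converges in the classical sense, also outside the training distribution.

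If the small components cannot be predicted from the large ones, the minimizer has a closed form. Let $x_{\le N}$ be the projection of $x$ onto the span of $u_1,\dots,u_N$.

**Corollary 6.** *(a) Suppose that $\mathbb E[x-x_{\le N}\mid x_{\le N}]=0$ for all $N\ge0$. Then a linear filter $B_\lambda$ minimizes $\mathcal L_\delta$ among all reconstructions, and*
$$\mathcal E(\delta)=\min_{\lambda\ge0}\big\{\lambda\delta^2+\mathbb E\|G_\lambda x\|^2\big\}.$$

*(b) Let $x=\sum_n\sqrt{\Pi_n}\,\xi_nu_n$, where the $\xi_n$ are independent and symmetric, with unit variance and uniformly bounded fourth moments. Let $\Pi_n\sim n^{-a}$ and $\sigma_n^2\sim n^{-b}$ with $a>1$ and $b>0$. Then, as $\delta\to0$,*
$$\mathcal E^{\rm pt}(\delta)\sim\mathcal E(\delta)\sim\frac1{a-1}\big((a+b-1)\delta^2\big)^{\frac{a-1}{a+b-1}} .$$

*Proof.* See Appendix B. ∎

In case (b), the filter $B_\lambda$ thus solves the training problem of [1] asymptotically, with the exact constant and against all nonlinear competitors. Part (a) includes arbitrarily sparse expansions in the $u_n$ whose coefficients carry independent random signs.

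## 5 Do networks improve on filtered backprojection?

The coefficients of images are strongly dependent, since an edge determines their values at all scales. One might therefore expect a learned completion to improve the rate. We show that for mildly ill-posed problems this cannot happen below an explicit threshold.

### 5.1 Images at random positions

Let $\Omega\subset\mathbb R^d$ be bounded and open, and let $X=L^2(\Omega)$, with functions extended by zero. We use the unitary Fourier transform and write
$$\langle\xi\rangle=(1+|\xi|^2)^{1/2},\qquad \|x\|_s=\|\langle\xi\rangle^s\hat x\|,\qquad \tau_hx=x(\cdot-h).$$

**Assumption 1.** There are $t\in(0,1)$ and $c_A>0$ such that $c_A\|x\|_{-t}\le\|Ax\|\le\|x\|_{-t}$ for all $x\in X$.

The constant one on the right is a normalization. Up to scaling, the planar Radon transform into $L^2(S^1\times\mathbb R)$ satisfies Assumption 1 with $t=1/2$ (see [19, Theorem II.5.1]).

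**Assumption 2.** The unknown is $x=\tau_Uz$, where $U$ is uniform on $Q=[-r,r]^d$ for some $r\in(0,1]$. The random image $z$ is independent of $U$, satisfies $\mathbb E\|z\|^2<\infty$, and has $\operatorname{supp}z+Q\subset\Omega$.

The law of $z$ is otherwise arbitrary. For example, $z$ may be a single known image, or it may range over a data set that is augmented by small random shifts.

The classical competitor is *low-pass inversion*. By this we mean linear maps $W_N:Y\to X$, $N\ge1$, with
$$W_NAx=\mathcal F^{-1}\big(\mathbf 1_{\{|\xi|\le N\}}\hat x\big)\big|_\Omega,\qquad\|W_N\|\le C_WN^t .$$
Such maps exist under Assumption 1: define them on the range of $A$, extend them by continuity, and set them to zero on the orthogonal complement. For the Radon transform, filtered backprojection with the ramp filter cut off at $N$ has both properties. We have
$$\|W_N(Ax+\varepsilon)-x\|\le\|\mathbf 1_{\{|\xi|>N\}}\hat x\|+C_WN^t\|\varepsilon\| . \tag{10}$$

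For the pointwise adversary we choose the cutoff by Lepskiĭ's balancing principle (cf. [20]). Put $N_j=2^{j/t}$. Let $W^{\rm bal}_\delta(y)=W_{N_j}y$ for the smallest $j\ge0$ such that
$$\|W_{N_j}y-W_{N_k}y\|\le2(1+C_W)2^k\delta\qquad\text{for all }k>j,$$
and take $j=0$ if there is no such index. This method uses no information on $P_x$.

### 5.2 A converse result for all reconstructions

**Theorem 7.** *Let Assumptions 1 and 2 hold, and let $0<\theta<1-t$. Put $\eta(\delta)=\delta^2+(\mathbb E\|x\|^2)^{1-\theta}\delta^{2\theta}$. There is a constant $C$, depending only on $d,t,\theta,r$ and $C_W$, such that for all $\delta>0$*
$$\inf_{N\ge1}\mathcal L_\delta(W_N)\le C\Big(\eta(\delta)+\sum_{k\ge0}4^{-k\theta}\mathcal E(2^k\delta)\Big), \tag{11}$$
$$\mathcal L^{\rm pt}_\delta(W^{\rm bal}_\delta)\le C\Big(\eta(\delta)+\sum_{k\ge0}4^{-k\theta}\mathcal E^{\rm pt}(2^k\delta)\Big). \tag{12}$$
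*In particular, let $0<\kappa<1-t$. If any family of reconstructions has loss $O(\delta^{2\kappa})$ against one of the two adversaries, then so does the corresponding low-pass method.*

The proof uses small shifts of the image as adversarial perturbations. Their effect depends only on the power spectrum. For a finite measure $\mu$ on $\mathbb R^d$ we set
$$D_s(h)^2=\int|e^{ih\cdot\xi}-1|^2\langle\xi\rangle^{-2s}\,d\mu,\qquad F(N)^2=\mu(\{|\xi|>N\}).$$
With $\Sigma=\{\rho e_i\mid0\le\rho\le r,\ 1\le i\le d\}$ we further set
$$\omega_\mu(\delta)=\sup\{D_0(h)\mid h\in\Sigma,\ D_t(h)\le2\delta\}.$$
We use the measures $\mu_z=|\hat z|^2d\xi$ and $\bar\mu=\mathbb E\mu_z$. For $\mu_z$ we have $D_s(h)=\|\tau_{u+h}z-\tau_uz\|_{-s}$ for every $u$.

The first step is the two-point argument behind the classical modulus of continuity (cf. [21, 22]), averaged over the position.

**Lemma 8.** *Under Assumptions 1 and 2,*
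$$\mathbb E\,\omega_{\mu_z}(\delta)^2\le8\,\mathcal E^{\rm pt}(\delta)\qquad\text{and}\qquad\omega_{\bar\mu}(\delta)^2\le8\,\mathcal E(\delta).$$

*Proof.* Fix $R$ and $h\in\Sigma$. The set $Q_h=\{u\in Q\mid u+h\in Q\}$ has at least half the volume of $Q$. For $u\in Q_h$ put $x=\tau_uz$, $x'=\tau_{u+h}z$ and $y=(Ax+Ax')/2$. Then
$$\|x-x'\|^2\le2\|R(y)-x\|^2+2\|R(y)-x'\|^2 . \tag{13}$$

For the first claim, fix $z$ and suppose that $D_t(h)\le2\delta$ for $\mu_z$. Then $y$ lies within $\delta$ of both $Ax$ and $Ax'$. Averaging (13) over $Q_h$ gives
$$D_0(h)^2\le8\,\mathbb E_U\sup_{\|\varepsilon\|\le\delta}\|R(A\tau_Uz+\varepsilon)-\tau_Uz\|^2 .$$
Now take the supremum over $h$, the expectation over $z$, and the infimum over $R$.

For the second claim, (1) bounds the right-hand side of (13) by
$$2\psi_\lambda(R;x)+2\psi_\lambda(R;x')+\lambda\|A(x-x')\|^2 .$$
Averaging over $Q_h$ and $z$ gives $D_0(h)^2\le8\,\mathbb E\psi_\lambda(R;x)+\lambda D_t(h)^2$ for $\bar\mu$. If $D_t(h)\le2\delta$, Lemma 1 yields $D_0(h)^2\le8\mathcal L_\delta(R)$. ∎

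The second step shows that a small modulus $\omega_\mu$ forces the spectrum to decay. It is a nonlinear inequality in the spirit of Marchaud's inequality from approximation theory, and it is where the threshold enters.

**Lemma 9.** *Let $0<\theta<1-t$ and $s=\theta t/(1-\theta)$. Let $\mu$ have total mass $m^2$, let $\delta>0$, and put*
$$M=\max\Big\{\delta,\ m^{1-\theta}\delta^\theta,\ \sup_{k\ge0}2^{-k\theta}\omega_\mu(2^k\delta)\Big\},\qquad N_*=(M/\delta)^{1/t}\ge1 .$$
*Then $F(N)\le C_1M(N_*/N)^s$ for $0<N\le N_*$, where $C_1\ge1$ depends only on $d,t,\theta$ and $r$.*

*Proof.* See Appendix C. ∎

*Proof of Theorem 7.* Note that $|\hat x|=|\hat z|$. We first apply Lemma 9 to $\bar\mu$. By (10),
$$\mathcal L_\delta(W_{N_*})^{1/2}\le F(N_*)+C_WN_*^t\delta\le(C_1+C_W)M .$$
Lemma 8 gives $M^2\le\eta(\delta)+8\sum_k4^{-k\theta}\mathcal E(2^k\delta)$. This proves (11).

Next we apply Lemma 9 to $\mu_z$ for each $z$, and write $M_z$ for $M$. Let $j\ge0$ be minimal with $2^j\delta\ge C_1M_z$. Then $2^j\delta\le2C_1M_z$ and $N_j\ge N_*$, so that $F(N_j)\le2^j\delta$.

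If $\|y-Ax\|\le\delta$, it follows from (10) that $\|W_{N_k}y-x\|\le(1+C_W)2^k\delta$ for all $k\ge j$. Hence $j$ passes the balancing test, and the selected index is at most $j$. Comparing the selected reconstruction with $W_{N_j}y$ gives
$$\|W^{\rm bal}_\delta(y)-x\|\le3(1+C_W)2^j\delta\le6(1+C_W)C_1M_z .$$
By Lemma 8 and Jensen's inequality, $\mathbb EM_z^2\le\eta(\delta)+8\sum_k4^{-k\theta}\mathcal E^{\rm pt}(2^k\delta)$. This proves (12).

Finally, both optimal losses are bounded by $\mathbb E\|x\|^2$. A bound $C\delta^{2\kappa}$ for small $\delta$ therefore extends to all $\delta>0$. For $\theta\in(\kappa,1-t)$ the sums are then dominated by geometric series, which proves the last claim. ∎

**Remark 3.** If also $\theta<1/2$, which is automatic in tomography, then (11) holds with $\inf_\lambda\mathcal L_\delta(B_\lambda)$ on the left and a constant that also depends on $c_A$. In this range the completion can thus be omitted without affecting the rate.

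To see this, apply Lemma 9 to $\bar\mu$ and note that now $s<t$. Let $x_{\rm low}$ be the part of $x$ with frequencies up to $N_*$. Summing over dyadic shells and using $m\le MN_*^s$ gives $\mathbb E\|x_{\rm low}\|_t^2\le CM^2N_*^{2t}$. By Assumption 1 and the Riesz representation theorem, $x_{\rm low}|_\Omega=A^*p$ with $\|p\|\le\|x_{\rm low}\|_t/c_A$. Since $\|G_\lambda A^*\|\le\lambda^{-1/2}$, the choice $\lambda=N_*^{2t}$ gives
$$\mathcal L_\delta(B_\lambda)\le\lambda\delta^2+\mathbb E\|G_\lambda x\|^2\le CM^2 .$$

Above the threshold, learning can improve the exponent.

**Theorem 10.** *Let Assumption 1 hold and let $1-t<\kappa<1$. There is a distribution satisfying Assumption 2 with $\mathcal E(\delta)=O(\delta^{2\kappa})$ for which, with some $c>0$ and all small $\delta$,*
$$\mathcal L^{\rm pt}_\delta(R)\ge c\,\delta^{2\kappa/(\kappa+t)}$$
*for every bounded linear $R$ and every reconstruction of the form $R(y)=W_{N(y)}y$.*

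*Proof.* See Appendix D. ∎

### 5.3 Piecewise constant images

For images with edges, tomography lies exactly at the threshold. Below, $\mathrm{TV}$ denotes the total variation on $\mathbb R^d$.

**Theorem 11.** *Let Assumptions 1 and 2 hold with $t\le1/2$. Suppose that almost every $z$ takes only finitely many values, that $z\ne0$ with positive probability, and that $\mathbb E[\|z\|_{L^\infty}\mathrm{TV}(z)]<\infty$. Then there are $c,C>0$ such that for small $\delta$*
$$\inf_N\mathcal L_\delta(W_N)\le C\delta^{\frac2{1+2t}},\qquad
\mathcal E^{\rm pt}(\delta)\ge\begin{cases}c\,\delta^{\frac2{1+2t}}&\text{if }t<1/2,\\[2pt] c\,\delta/\sqrt{\log(1/\delta)}&\text{if }t=1/2.\end{cases}$$

*Proof.* See Appendix D. ∎

The upper bound holds for the stronger adversary and the lower bound for the weaker one, so both apply to either loss. For the planar Radon transform, no reconstruction improves the loss of a suitably tuned filtered backprojection on such images by more than a factor of order $\sqrt{\log(1/\delta)}$. This remains true if the image is a single known ellipse and only its position has to be recovered.

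## Appendix A

*Proof of Lemma 1.* By (1), both losses are at most $\lambda\delta^2+\mathbb E\psi_\lambda(R;x)$ for every $\lambda$. It remains to find a $\lambda$ for which this quantity is at most $\mathcal L_\delta(R)$. We may assume that $\mathcal L_\delta(R)<\infty$.

The function $f(v)=\mathcal L_{\sqrt v}(R)$ is nonnegative and nondecreasing on $[0,\infty)$. It is concave, because joint laws can be mixed. Since it is finite at $\delta^2>0$, it is finite everywhere and has a supergradient $\lambda\ge0$ at $\delta^2$. Hence every joint law with $x\sim P_x$ and $\mathbb E\|\varepsilon\|^2<\infty$ satisfies
$$\mathbb E\big[\|R(Ax+\varepsilon)-x\|^2-\lambda\|\varepsilon\|^2\big]\le\mathcal L_\delta(R)-\lambda\delta^2 .$$

The profile is a supremum of continuous functions of $x$, and $X$ is separable. The supremum can therefore be restricted to a countable set $\{y_1,y_2,\dots\}$ that does not depend on $x$. Let $Ax+\varepsilon$ be the first of the points $Ax,y_1,\dots,y_k$ that maximizes the integrand above. This noise is measurable and has a finite second moment. The resulting integrands are nonnegative and increase to $\psi_\lambda(R;x)$ as $k\to\infty$. Monotone convergence completes the proof. ∎

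## Appendix B

*Proof of Corollary 6.* (a) Let $N=|I_\lambda|$. The vector $HAx$ is a function of $x_{\le N}$, and $Gx=G(x-x_{\le N})$. The mixed term in $J_\delta$ therefore vanishes, so that $J_\delta(\lambda,T)\ge J_\delta(\lambda,0)$. By (4), $\psi_\lambda(B_\lambda;x)\le\|G_\lambda x\|^2$. Thus
$$\mathcal E(\delta)\le\mathcal L_\delta(B_\lambda)\le J_\delta(\lambda,0)\le J_\delta(\lambda,T)$$
for every pair $(\lambda,T)$. For the pair from Corollary 5, equality holds throughout.

(b) Put
$$e_N=\sum_{n>N}\Pi_n\sim\frac{N^{1-a}}{a-1},\qquad d_N=\sum_{n>N}\sigma_n^2\Pi_n\sim\frac{N^{1-a-b}}{a+b-1}.$$
Choose $N=N(\delta)$ with $d_N\sim\delta^2$. Then $e_N$ is asymptotic to the expression in the claim. For $\lambda=\sigma_N^{-2}$ we have $\lambda d_N\le e_N$, and hence
$$\mathcal E^{\rm pt}(\delta)\le\mathcal E(\delta)\le J_\delta(\lambda,0)=e_N+\lambda(\delta^2-d_N)=(1+o(1))\,e_N .$$

For the lower bound, fix $q>1$ and put $N'=\lceil qN\rceil$ and $w=x-x_{\le N'}$. The variables $\|w\|^2/e_{N'}$ and $\|Aw\|^2/d_{N'}$ have mean one and variance $O(1/N)$. Since $d_{N'}/\delta^2\to q^{1-a-b}<1$, the event $\|Aw\|\le\delta$ has probability tending to one.

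On this event the adversary may choose $\varepsilon=-Aw$. The vector $w$ is symmetric and independent of $x_{\le N'}$. Averaging over its sign gives, for every $R$,
$$\mathcal L^{\rm pt}_\delta(R)\ge\mathbb E\big[\|w\|^2\mathbf 1_{\{\|Aw\|\le\delta\}}\big]=(1-o(1))\,q^{1-a}e_N .$$
Letting $q\downarrow1$ proves the claim. ∎

## Appendix C

We first record two estimates, which hold for every finite measure $\mu$ and every $N\ge1$. The first is
$$F(N)\le C\sup\{D_0(h)\mid h\in\Sigma,\ |h|\le r/N\}. \tag{14}$$
Indeed, if $|\xi|>N$, then $v=r|\xi_l|/N\ge r/\sqrt d$ for some coordinate $l$. For this coordinate,
$$\frac Nr\int_0^{r/N}|e^{i\rho\xi_l}-1|^2\,d\rho=2\Big(1-\frac{\sin v}v\Big)\ge c(r,d)>0 .$$
Summing over the coordinates and integrating against $\mu$ gives (14).

The second estimate is that, for $|h|\le1/N$,
$$D_t(h)^2\le N^{-2t}\Big(4F(N)^2+\sum_{j\ge0}4^{-j(1-t)}F(2^{-j-1}N)^2\Big). \tag{15}$$
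Indeed, on $\{|\xi|>N\}$ the integrand of $D_t(h)^2$ is at most $4N^{-2t}$. On the shell $\{2^{-j-1}N<|\xi|\le2^{-j}N\}$ it is at most $N^{-2}|\xi|^{2-2t}\le4^{-j(1-t)}N^{-2t}$. At $\xi=0$ it vanishes.

*Proof of Lemma 9.* The number $M$ is finite because $\omega_\mu\le2m$. The definitions of $s$, $M$ and $N_*$ give
$$s+t=\frac t{1-\theta}<1,\qquad\theta(s+t)=s,\qquad m\le MN_*^s .$$
For $h\in\Sigma$, let $k\ge0$ be minimal with $D_t(h)\le2^{k+1}\delta$. Then
$$D_0(h)\le\omega_\mu(2^k\delta)\le2^{k\theta}M\le M\max\{1,D_t(h)/\delta\}^\theta . \tag{16}$$
We have to bound the finite quantity
$$K=\max\Big\{M,\ \sup_{0<N\le N_*}(N/N_*)^sF(N)\Big\}.$$

Let $1\le N\le N_*$, and let $h\in\Sigma$ with $|h|\le r/N$. We insert the bound $F(N')\le K(N_*/N')^s$, valid for $N'\le N_*$, into (15). The series converges because $s<1-t$. Since $N_*^{-t}=\delta/M$, we obtain, with some $C\ge1$,
$$D_t(h)\le CKN^{-t}(N_*/N)^s=C\delta\,\frac KM\,(N_*/N)^{s+t}.$$
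Now (16) and (14) yield
$$F(N)\le CM^{1-\theta}K^\theta(N_*/N)^s .$$
For $N<1$ we have $(N/N_*)^sF(N)\le mN_*^{-s}\le M$. Altogether $K\le\max\{M,CM^{1-\theta}K^\theta\}$. Since $\theta<1$, this implies $K\le C_1M$. ∎

## Appendix D

*Proof of Theorem 10.* Let $\mathcal G$ be the Bessel kernel with Fourier transform $\langle\xi\rangle^{-\kappa-d/2}$. It is positive and smooth away from the origin, and it decays exponentially together with its derivatives. Let $\chi\ge0$ be a smooth cutoff with small support that equals one near the origin. We take for $z$ a fixed translate of $\chi\mathcal G$, and choose $r$ so small that Assumption 2 holds. Since $(1-\chi)\mathcal G$ is a Schwartz function,
$$|\hat z(\xi)|\le C\langle\xi\rangle^{-\kappa-d/2}\ \text{ for all }\xi,\qquad|\hat z(\xi)|\ge c|\xi|^{-\kappa-d/2}\ \text{ for large }|\xi| .$$
Moreover, $\hat z(0)\ne0$.

**Upper bound.** Since $\kappa<1$, we have $D_0(h)\le C|h|^\kappa$. Integrating over a small ball around $\xi=0$ shows that $D_t(h)\ge c|h|$ for $h\in Q-Q$. On the compact set $\{\tau_uz\mid u\in Q\}$ we therefore have
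$$\|x-x'\|\le C\|Ax-Ax'\|^\kappa .$$
Let $R(y)$ be a Borel selection of the minimizers of $\|Ax'-y\|$ over this set. Its error is at most $C(2\|\varepsilon\|)^\kappa$. Jensen's inequality gives $\mathcal L_\delta(R)\le C\delta^{2\kappa}$.

**Lower bounds.** Let $h=\rho e_1$ with $\rho\le r/2$, and let $Q'=\{u\in Q\mid|u_1|\le r/2\}$. For $x=\tau_uz$ with $u\in Q'$ put
$$w=\tfrac12x-\tfrac14\tau_hx-\tfrac14\tau_{-h}x\in X,\qquad\text{so that}\qquad\hat w=\sin^2(h\cdot\xi/2)\,\hat x .$$
For small $\rho$, the bounds on $\hat z$ give $\|w\|\ge c\rho^\kappa$. Since $\kappa+t<2$, they also give $\|Aw\|\le C\rho^{\kappa+t}$. We choose $\rho$ as a small multiple of $\delta^{1/(\kappa+t)}$. Then $\|Aw\|\le\delta$ and $\|w\|\ge c\,\delta^{\kappa/(\kappa+t)}$.

Let $R$ be bounded and linear, and put $\ell=\mathcal L^{\rm pt}_\delta(R)^{1/2}$. Then $\|R\|\delta\le\ell$ and $\mathbb E\|RAx-x\|^2\le\ell^2$. Taking the root mean square over $u\in Q'$ in
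$$\|w\|\le\|RAw-w\|+\|R\|\,\|Aw\|$$
gives $\|w\|\le(\sqrt2+1)\ell$.

For a cutoff rule, the adversary presents $y=A(x-w)$. Since $w$ is supported in $\Omega$, we have for every $N$
$$\langle x-W_Ny,w\rangle=\int\big(1-\mathbf 1_{\{|\xi|\le N\}}\cos^2(h\cdot\xi/2)\big)\sin^2(h\cdot\xi/2)\,|\hat x|^2\,d\xi\ge\|w\|^2 .$$
Hence the error is at least $\|w\|$ for all $u\in Q'$, and the loss is at least $\|w\|^2/2$. ∎

*Proof of Theorem 11.* For the measure $\mu_z$ we have
$$D_0(h)^2\le2\|z\|_{L^\infty}\|\tau_hz-z\|_{L^1}\le2\|z\|_{L^\infty}\mathrm{TV}(z)\,|h| .$$
By (14), $F(N)^2\le C\|z\|_{L^\infty}\mathrm{TV}(z)/N$ for $N\ge1$. Then (10) gives $\mathcal L_\delta(W_N)\le C(N^{-1}+N^{2t}\delta^2)$. The choice $N=\delta^{-2/(1+2t)}$ proves the upper bound.

For the lower bound, fix $z\ne0$ with finitely many values and finite variation. Then $F(N)^2\le C_z\min\{1,1/N\}$ for all $N>0$. For small $h$, (15) with $N=1/|h|$ gives
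$$D_t(h)^2\le\begin{cases}C_z|h|^{1+2t}&\text{if }t<1/2,\\ C_z|h|^2\log(1/|h|)&\text{if }t=1/2.\end{cases}$$

Let $\gamma_z>0$ be the smallest gap between two values of $z$, including the value zero. Then $D_0(h)^2\ge\gamma_z\|\tau_hz-z\|_{L^1}$. For $k=\lceil\operatorname{diam}\Omega/|h|\rceil$, the functions $z$ and $\tau_{kh}z$ have disjoint supports. Hence
$$2\|z\|_{L^1}=\|\tau_{kh}z-z\|_{L^1}\le k\,\|\tau_hz-z\|_{L^1},$$
which shows that $D_0(h)^2\ge c_z|h|$ for $|h|\le r$.

Put $g(\delta)=\delta^{2/(1+2t)}$ if $t<1/2$, and $g(\delta)=\delta/\sqrt{\log(1/\delta)}$ if $t=1/2$. Choose $h\in\Sigma$ with $|h|$ a small multiple of $g(\delta)$, the multiple depending on $z$. Then $D_t(h)\le2\delta$ for small $\delta$, and therefore
$$\liminf_{\delta\to0}\frac{\omega_{\mu_z}(\delta)^2}{g(\delta)}>0 .$$
This holds with positive probability. Fatou's lemma and Lemma 8 give $\liminf_{\delta\to0}\mathcal E^{\rm pt}(\delta)/g(\delta)>0$. ∎
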